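# The two-state Bernoulli bandit with many arms is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernoulli bandit with two hidden states is a natural benchmark for heuristics such as information-directed sampling, because with two arms its optimal policy is known exactly. We show that exact solvability is lost when sufficiently many arms are allowed. There is an absolute constant $K$ such that, for every rational discount factor $\gamma\in(0,1)$, no algorithm takes a rational prior and the rational winning probabilities of $K$ coins and returns a Bayes-optimal first coin. The state never changes, and the agent observes only wins and losses. The proof runs a universal computation inside a bounded interval of log-odds, and uses Baker's theorem on linear forms in logarithms to keep the computation from interfering with itself. The result concerns exact optimality, and it allows a coin to win with certainty in one of the states.

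## I. Introduction

> "One begot two. Two begot three. And three begot the ten thousand things."
> ―Lao Tsu, Tao Te Ching

How much reward should an agent give up for a piece of information? Is there an exact rule, at least when only one bit about the world is unknown? If there is no formula, is there an algorithm?

For independent arms, the discounted bandit problem is solved by the Gittins index [1]. For dependent arms one usually turns to heuristics such as information-directed sampling (IDS) [2]. Hirling, Nicoletti and Celani [3] point out that the optimal weighting of regret against information is unknown in general. They therefore measure IDS against the optimal policy in the two-state Bernoulli bandit, which they regard as the hydrogen atom of the subject. With two arms this model is indeed solvable. Feldman [4] and Kelley [5] determined when the greedy policy is optimal. Keener [6] proved that a single threshold on the belief is optimal and expressed it through Spitzer series.

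Here we keep the two states and the coins, and only increase the number of arms. We prove that no algorithm then finds an optimal action, whatever rational discount factor is fixed. In particular, no rule for weighting regret against information that an algorithm can evaluate is always optimal.

Undecidability is known for general partially observable Markov decision processes [7]. That result concerns thresholds on the value and comes from probabilistic automata, in which the actions drive the hidden state. The smallest such automata that we know of have seven states, or six with rational outputs [8]. These constructions do not apply to a single bit that never changes. Related work shows that one-counter decision processes are at least as hard as the positivity problem for linear recurrences [9], and gives decidable cases of reachability for Bellman operators [10].

Coins present two particular obstacles. First, a coin has only two parameters, and they fix its reward, both belief updates and the probabilities of those updates. Second, a confident agent uses only coins that are best in the likely state, which leaves little room for using the log-odds as an unbounded counter. Section III overcomes the first obstacle and Section IV the second.

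Several tools are borrowed. Piecewise linear simulation of machines is classical [11–13]. Programs with maxima and subtraction were encoded in Bellman equations in [14]. Incommensurate shifts serve as memory in Miller's work on timed automata [15], and the treatment of sparse defects one scale at a time follows an idea of Gács [16].

## II. Bernoulli bandits with two states

### A. The model

The problem consists of:

- a hidden state $s\in\{+,-\}$, drawn once from a known prior;
- coins $a\in\{1,\dots,K\}$ with known winning probabilities $\theta(s,a)\in[0,1]$;
- a reward $R_t\in\{0,1\}$ at each toss, which is also the only observation.

Tosses are independent given the state. The agent maximizes $\mathbb E\sum_{t\ge0}\gamma^tR_t$.

### B. Bellman optimality equation

It is convenient to count losses. We describe a coin by its losing probabilities $f=(f_+,f_-)$ and a belief by an unnormalized vector $b=(b_+,b_-)$, whose *odds* are $b_+/b_-$. Let $L(b)$ be the least expected discounted number of losses, extended homogeneously in $b$. It is concave and satisfies

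$$
L(b)=\min_f\big\{f\cdot b+\gamma L(fb)+\gamma L((1-f)b)\big\},\tag{1}
$$

where $fb$ is the componentwise product. A coin is *optimal* at $b$ if it attains the minimum.

### C. Main result

For $a=1,2$, let $E_a$ be the set of $e$ such that the $e$-th Turing machine, on input $e$, halts with output $a$. No decidable set contains $E_1$ and is disjoint from $E_2$ [17].

**Theorem 1.** *There is an integer $K$ with the following property. For every rational $\gamma\in(0,1)$ there are a rational prior and a computable sequence $(\mathcal B_e)_{e\ge0}$ of two-state Bernoulli bandits, each with $K$ coins and rational winning probabilities in $[0,1]$, such that the set of optimal first coins in $\mathcal B_e$ is*

$$
\{1\}\ \text{ if } e\in E_1,\qquad \{2\}\ \text{ if } e\in E_2,\qquad \{1,2\}\ \text{ otherwise.}
$$

**Corollary 2.** *Fix this $K$ and a rational $\gamma\in(0,1)$. For two-state Bernoulli bandits with rational data, no algorithm does any of the following:*

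1. *return an optimal first coin, or decide whether a given coin is optimal;*
2. *compute, to within $1/3$, the first-step probabilities of an optimal randomized policy;*
3. *compute a positive lower bound on all nonzero differences between the values of two first coins.*

*Proof.* An algorithm for 1 or 2 would separate $E_1$ from $E_2$. Value iteration approximates each term of (1) to any accuracy, so an algorithm for 3 would give one for 1. ∎

## III. Programming the Bellman equation with coins

### A. Coins close to a solvable pair

Put

$$
g=\tfrac{31}{32},\qquad d=\frac{g}{1-\gamma(1-g)}<1,\qquad c=g(1+\gamma d).
$$

All our bandits contain the coins $T_+=(0,g)$ and $T_-=(g,0)$. Tossing $T_+$ until the first loss, and $T_-$ afterwards, costs $d\,b_-$. By symmetry, $L(b)\le d\min(b_+,b_-)$.

Let $\eta>0$ be small. A coin of *side* $+$ with parameters $(k,m)$ is

$$
f=(g\eta^2m,\ h),\qquad h=g-\frac{\eta ck}{1-\gamma d}.
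$$

On side $+$, a belief has *position* $x=\eta b_+/b_-$ and *mass* $b_-$, and we define $u_+\ge0$ by

$$
L(b)=b_-\big(d-\eta c\,u_+(x)\big).
$$

The corresponding notions on side $-$ are obtained by exchanging the states. The coins $T_\pm$ have $k=m=0$.

Suppose that $x\ge2\eta$ on side $+$. For small $\eta$, a coin of side $-$ costs at least $0.9\,b_+>L(b)$ immediately, so it is not optimal. The same holds with the sides exchanged. Substitution in (1) gives

$$
u_\pm(x)=\max_{(k,m)}\Big\{k-mx+\gamma g\eta mx\;u_\mp\Big(\frac{h}{gmx}\Big)+\gamma(1-h)\,u_\pm\Big(\frac{1-g\eta^2m}{1-h}\,x\Big)\Big\},\tag{2}
$$

where the maximum is over the coins of side $\pm$, and the term in $u_\mp$ is absent for $T_\pm$. We call the expression in braces the *score* of the coin.

A win multiplies the position by about $32$, whichever coin is used. A loss moves the belief to position about $1/(mx)$ on the other side, with small weight. The choice of coin is therefore governed by the lines $k-mx$, even when $\gamma$ is close to one. This lets us lead the agent through prescribed sequences of tosses that return near their starting belief.

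**Lemma 3.** *Fix a rational $\gamma\in(0,1)$ and an integer $n\ge2$. Let $\eta>0$ be rational and sufficiently small, and put $\omega=2^{-10}(\gamma g\eta)^6$. For $i=1,\dots,n$, choose:*

- *rationals $\lambda_i,\lambda_i'$ within $\eta^2$ of $1$;*
- *a rational $\omega_i$ with $|\omega_i/\omega-1|\le\sqrt\eta$;*
- *an affine function $\ell_i$ with rational coefficients of size at most $\eta^2$.*

*From these data one can compute a rational bandit with $7n+2$ coins for which there is a function $W$, uniformly bounded on $[1/2,2]$, satisfying*

$$
W(z)=\max_{i\le n}\big\{\ell_i(z)+\omega_iW(\lambda_iz)+r_i\omega_iW(\lambda_i'z)\big\}\qquad(|z-1|\le\eta^2).\tag{3}
$$

*Here $r_i=\gamma/32+O(\eta)$ is rational and does not depend on the choices of the $\omega_j$ or the $\ell_j$. For these $z$, the optimal coins at odds $4z/\eta$ are exactly the indices attaining the maximum.*

The proof is in Appendix A.

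### B. Circuits

A *circuit* is a map between Euclidean spaces built from finitely many sums, rational multiples and maxima. Circuits are Lipschitz and positively homogeneous. They can compute minima, absolute values and $[x]_+=\max(x,0)$.

For a second small parameter $\delta$, write $\xi=\xi(z)=(z-1)/\delta$. We consider equations for a vector-valued function $X$ of the form

$$
X(z)=\sigma\,\Gamma\big(A(z),X(\rho_1z),\dots,X(\rho_Jz)\big).\tag{4}
$$

Here $\Gamma$ is a circuit, the $\rho_j$ are rationals within $3\delta$ of $1$, and $A(z)$ is a list of functions $A_0+A_1\xi$ with rational $|A_0|,|A_1|\le1$.

**Lemma 4.** *Fix a rational $\gamma\in(0,1)$ and a circuit $\Gamma$. There are rationals $\eta>0$ and $\sigma\in(0,1/8]$, with $\sigma\Gamma$ a contraction in the maximum norm, such that the following holds for all sufficiently small rational $\delta$.*

*From $A$ and the $\rho_j$ one can compute a rational bandit whose number of coins depends only on $\Gamma$. Suppose that $X$ is a bounded solution of (4) on the multiplicative group generated by the $\rho_j$, and that $X$ vanishes for $|\xi|>2$. Then the optimal coins at odds $4/\eta$ are exactly those $a\in\{1,2\}$ that maximize the coordinate $X_a(1)$.*

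The proof is in Appendix B.

## IV. Computing inside a bounded window

Equation (4) offers only multiplicative shifts in a bounded window. A computation started at $z=1$ must, by continuity, also start at nearby points, and these copies will cross its path. We give each copy a finite lifetime and let the true computation travel around them.

### A. A lattice of beliefs

Take $1/\delta$ to be a large prime, and put $\nu=(1+\delta)/(1-\delta)$. Choose rationals $\alpha_1,\alpha_2\in(1,\nu)$ that do not involve this prime and such that $\alpha_1,\alpha_2,\nu$ are multiplicatively independent. It suffices to give each $\alpha_i$ in turn a new large prime denominator. Let $G$ be the group generated by the three numbers, and let

$$
\Lambda=\{\alpha_1,\ \alpha_2,\ \alpha_1/\nu,\ \alpha_2/\nu\}.
$$

The *window* is the interval $|\xi|<1$. Its endpoints have ratio $\nu$ and are not in $G$. For each *site* $v\in\mathbb Z^2$, exactly one point $z_v$ of $\alpha_1^{v_1}\alpha_2^{v_2}\nu^{\mathbb Z}$ lies in the window. This identifies $\mathbb Z^2$ with the part of $G$ in the window. The moves by $\Lambda$ that stay in the window are the lattice steps $(1,0)$ and $(0,1)$. We write $\xi_v=\xi(z_v)$ and $|v|=|v_1|+|v_2|$.

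### B. Waves

Fix a counter machine with two absorbing states, which on input $e$ enters absorbing state $a$ exactly when $e\in E_a$ [11]. Encode its control state by indicator bits, and a counter with value $j$ by $2^{-j}$. Let $y^t$ be the resulting vector after $t$ steps.

There is a circuit $F$, independent of $e$, with $F(1,y^t)=y^{t+1}$. Indeed, increments and decrements halve and double a register $r$, and its zero test is $[2r-1]_+$. The product of a bit $\chi$ with a number $r\in[0,2]$ is $[r+2\chi-2]_+$, which provides conjunction and conditional assignment. The first argument of $F$ supplies the constant $1$.

We attach two numbers $p,q$ that limit the lifetime of a computation. Let $\varepsilon$ be a small power of $1/2$. Define the *seed* and the *step* by

$$
\Sigma(z)=\big(p,\ q,\ (2p-q)y^0\big),\qquad p=[\varepsilon-|\xi|/2]_+,\quad q=[\varepsilon-|\xi|]_+,
$$

$$
\Phi(p,q,y)=\Big(q,\ [3q-2p]_+,\ \min\big\{[F(2p-q,y)]_+,\,2q\big\}\Big).
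$$

Operations between a vector and a scalar act on each coordinate. Induction on $t$ shows that $\Phi^t(\Sigma(z))=(p_t,q_t,y_t)$ satisfies

$$
p_t=[\varepsilon-2^{t-1}|\xi|]_+,\qquad q_t=[\varepsilon-2^t|\xi|]_+,\qquad y_t=\varepsilon y^t\ \text{ whenever } q_t>0.\tag{5}
$$

For the last assertion, $q_{t+1}>0$ implies $2p_t-q_t=\varepsilon$ and $2q_t>\varepsilon$. In all cases, every coordinate lies in $[0,2p_t]$.

The *wave of $v$ at age $t$* is

$$
S_v(t)=\sigma^{t+1}\Phi^t(\Sigma(z_v)).
$$

It is nonzero exactly when $|\xi_v|<\varepsilon2^{1-t}$, and we then say that $v$ is *alive at age $t$*. Only the origin is alive at all ages. We say that $v$ *covers* $w$ if $w-v$ has nonnegative coordinates and $v$ is alive at age $|w-v|$.

Collisions are resolved by the circuit

$$
M(U^1,\dots,U^5)=\max_i\big[U^i-2(\max_jp^j-p^i)\big]_+ ,
$$

where $p^i$ is the first coordinate of $U^i$. If the coordinates of $U^i$ lie in $[0,2p^i]$ and $p^i\le\frac12\max_jp^j$, then $U^i$ contributes exactly zero.

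Our instance of (4) has unknown $X=(Z_1,Z_2,U)$, where $U=(p,q,y)$:

$$
U(z)=\sigma\Big[M\big(\Sigma(z),\,(\Phi(U(z/\lambda)))_{\lambda\in\Lambda}\big)-[|\xi|-1]_+\Big]_+,\tag{6}
$$

$$
Z_a(z)=\sigma\Big[\min\{q(z),y_a(z)\}+\sum_{\lambda\in\Lambda}Z_a(\lambda z)-[|\xi|-1]_+\Big]_+.\tag{7}
$$

Here $y_a$ is the coordinate of absorbing state $a$. The affine inputs are $1,\ \xi,\ \varepsilon,\ 2^{-e}\varepsilon$ and $2^{-e}\xi$; the last two produce the input counter in the seed. The circuit $\Gamma$ is therefore independent of $e,\gamma,\delta$ and $\varepsilon$. With $\sigma$ from Lemma 4, the system is a contraction on bounded functions on $G$ and has a unique bounded solution.

The next two lemmas hold for all sufficiently small $\varepsilon$, uniformly in $e$. They are proved in Appendix C.

**Lemma 5.** *The function $U$ vanishes outside the window. At each site $w$, it is either zero or $S_v(|w-v|)$ for some $v$ covering $w$. More precisely, it is the youngest nonzero wave among*

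$$
\sigma\Sigma(z_w),\qquad \sigma\Phi\big(U(z_{w-(1,0)})\big),\qquad \sigma\Phi\big(U(z_{w-(0,1)})\big),
$$

*and it is zero if all three vanish.*

**Lemma 6.** *There are arbitrarily long paths from the origin, with steps $(1,0)$ and $(0,1)$, none of whose sites is covered by any $v\ne0$.*

### C. Proof of Theorem 1

Given $\gamma$, choose $\eta$ and $\sigma$ by Lemma 4, then $\delta$, then $\alpha_1,\alpha_2$, and finally $\varepsilon$. None of these choices depends on $e$.

By Lemma 5, $q\le\varepsilon$. Equation (7) and $\sigma\le1/8$ then give $0\le Z_a\le\varepsilon/4$, and hence $Z_a=0$ for $|\xi|>2$. Thus $X$ satisfies the hypotheses of Lemma 4.

Suppose that $e\notin E_a$. By Lemma 5 and (5), wherever $q>0$ the vector $y$ is a multiple of a true configuration of the machine. Hence $\min\{q,y_a\}=0$ throughout $G$, and $Z_a=0$.

Suppose that $e\in E_a$, and take a path from Lemma 6 longer than the running time. By Lemma 5 and induction, $U$ equals $S_0(t)$ at its $t$-th site. Therefore $\min\{q,y_a\}>0$ at its last site. Equation (7) carries this positivity back along the path, so $Z_a(1)>0$.

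Thus $Z_a(1)>0$ exactly when $e\in E_a$. The sets $E_1,E_2$ are disjoint, so Lemma 4 gives the required bandits, with prior odds $4/\eta$. Their number of coins depends only on $\Gamma$. ∎

## V. Discussion

We have shown that a single unknown bit and a fixed number of coins make exact Bayesian decision-making undecidable, at every rational discount factor in $(0,1)$. The solvability of the benchmark in [3] therefore depends on the number of arms as well as on the number of states. With enough arms, no algorithmic choice of the IDS parameter or of the information measure can remove the gap to the optimal policy in every instance.

The theorem does not obstruct approximation. The advantage of the better coin shrinks exponentially with the running time of the simulated machine, and value iteration still gives policies within any prescribed tolerance.

The constant $K$ is large, and we have not estimated it. We do not know whether three coins suffice. The proof also uses two coins that never lose in one of the states, so it leaves open the case in which all winning probabilities lie strictly between zero and one.

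## Appendix A: Construction of the coins

We prove Lemma 3. Implied constants may depend on $\gamma$ and $n$.

### 1. Estimates on the scores

Suppose that all coins other than $T_\pm$ have parameters in a fixed compact subset of $(0,\infty)^2$. Since $L\ge0$, we have $u_\pm\le d/(\eta c)$. The term in $u_\mp$ in (2) is thus at most $mx\,\gamma d/(1+\gamma d)\le mx/2$. A win increases the position, so taking suprema in (2) gives, for $x\ge2\eta$,

$$
0\le u_\pm(x)\le\frac{k_{\max}}{1-\gamma},\qquad \text{score}\le\frac{k_{\max}}{1-\gamma}-\frac{mx}{2}.\tag{A1}
$$

The functions $u_\pm$ are convex. By (A1), they are Lipschitz on compact subsets of $(0,\infty)$, uniformly for small $\eta$. On any such subset,

$$
\text{score}=k-mx+\tfrac{\gamma}{32}u_\pm(32x)+O(\eta).\tag{A2}
$$

The third term is common to all coins of the side.

### 2. Reference coins

Choose distinct rationals $\tau_1,\dots,\tau_n\in[1,1.1]$. *Plan* $i$ has the following seven nodes, with $\tau=\tau_i$, and one coin for each node.

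| Node | Side | Position $x$ | After a loss | Its position $x'$ | $xx'$ |
|---|---|---|---|---|---|
| 0 | $+$ | $4$ | node 1 | $16$ | $64$ |
| 1 | $-$ | $16$ | node 2 | $2\tau^3$ | $32\tau^3$ |
| 2 | $+$ | $2\tau^3$ | node 3 | $8/\tau$ | $16\tau^2$ |
| 3 | $-$ | $8/\tau$ | node 4 | $1/\tau$ | $8/\tau^2$ |
| 4 | $+$ | $1/\tau$ | node 5 | $1/\tau$ | $1/\tau^2$ |
| 5 | $-$ | $1/\tau$ | first return | $4$ | $4/\tau$ |
| 6 | $-$ | $32/\tau$ | second return | $4$ | $128/\tau$ |

A win at node 5 leads to node 6. Give each reference coin the slope $m=1/(xx')$. On each side, and across all plans, a strictly larger position has a strictly smaller $m$.

We can therefore draw a convex piecewise linear function $\varphi_\pm$, with rational data, whose slope is $-m$ near each node other than node 1. At node 1 it has a corner, with the two extreme slopes of the $n$ coins there. We let $\varphi_+$ reach zero at $x=5$ and $\varphi_-$ at $x=33$, after which they stay zero. Choose each intercept $k$ so that $k-mx$ supports $\varphi_\pm$ at its node.

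At each node, the lines assigned to that position lie strictly above all the others. For small $\eta$, and any coins sufficiently close to the reference coins, (A1) and (A2) give three facts.

1. Near each of the nodes 2–6 of a plan, only the coin of that node is optimal.
2. Near node 0 or node 1, only the $n$ coins assigned to it can be optimal.
3. The coin $T_\pm$ is optimal for $x\ge6$ on side $+$ and for $x\ge34$ on side $-$. There $u_\pm(x)=\frac\gamma{32}u_\pm(32x)$, so $u_\pm=0$.

By the third fact, a win at any node other than node 5 contributes zero to (2).

A loss multiplies the mass by $(g\eta/x')(1+O(\eta))$. The six positions $x'$ leading to the first return have product $2^{10}$, whatever $\tau$ is. Starting with mass one, the reference coins thus give the two returns the discounted masses

$$
\omega(1+O(\eta))\qquad\text{and}\qquad\tfrac\gamma{32}\,\omega(1+O(\eta)).\tag{A3}
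$$

### 3. Exact adjustment

Fix a plan $i$ and write $k_j,m_j,h_j$ for the parameters at node $j$. Let $\bar k$ be the reference intercept at node 0, and let $k^{(i)}$ be the one at node 1. The numbers $k^{(i)}$ are distinct. Set

$$
k_1=k^{(i)}+\eta\,\zeta_i,
$$

with a rational constant $\zeta_i$ to be specified below. We also adjust $k_0,m_0,m_4,m_5,m_6$, and leave all other parameters at their reference values.

Starting from the belief $(4/\eta,1)$, we require the two returned belief vectors to be

$$
\gamma^{-6}\omega_i\,(4\lambda_i/\eta,\,1)\quad\text{and}\quad\gamma^{-7}r_i\omega_i\,(4\lambda_i'/\eta,\,1),\qquad r_i=\frac{\gamma(1-h_5)h_6\lambda_i}{h_5\lambda_i'}.\tag{A4}
$$

With this $r_i$, the condition on the $+$ coordinate of the second vector follows from that on the first. There are thus three independent conditions.

Now start from $(4z/\eta,1)$. Add the terms $k_j-m_jx$ over the seven nodes, each multiplied by its discounted mass, and call the sum $P_i(z)$. It is affine in $z$: the coefficient of $z$ is the contribution of state $+$, and the constant term is that of state $-$. With $\bar\ell(z)=\bar k-z/16$, we require

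$$
P_i(z)=\bar\ell(z)+\ell_i(z)-\omega_i\bar\ell(\lambda_iz)-r_i\omega_i\bar\ell(\lambda_i'z).\tag{A5}
$$

These conditions can be solved rationally. In each state, the weights reaching nodes 1–4 are known multiples of the losing probability at node 0. The term involving $m_4$ in $P_i$ is a known multiple of the $+$ weight at node 5, which (A4) fixes. The terms at nodes 5 and 6 are likewise fixed by (A4). Equating coefficients in (A5) therefore gives two linear equations with known rational coefficients:

$$
4m_0\big(1-\gamma g\eta k^{(i)}+O(\eta^2)\big)=\tfrac1{16}+O(\eta^2),\qquad k_0+h_0\,O(\eta)=\bar k+O(\eta^2).
$$

Their solutions satisfy

$$
m_0=\tfrac1{64}\big(1+\gamma g\eta k^{(i)}\big)+O(\eta^2),\qquad k_0=\bar k+O(\eta).\tag{A6}
$$

The $+$ coordinate of the first return is proportional to $m_4$, and its $-$ coordinate is proportional to $m_5$. The $-$ coordinate of the second return is proportional to $m_6$. Solving for these in turn gives (A4). By (A3), they differ from their reference values by $O(\sqrt\eta)$, so facts 1–3 remain valid.

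### 4. The choice at node 1

It remains to check that an agent who starts plan $i$ continues it at node 1. By (A6), for $|z-1|\le\eta^2$ the agent arrives there at position

$$
x=16\big(1-\eta\beta-\gamma g\eta k^{(i)}\big)+O(\eta^2),\qquad \beta=\frac{c\bar k}{g(1-\gamma d)}.
$$

Let $m^{(j)}$ be the slope at node 1 of plan $j$, so that $16m^{(j)}=k^{(j)}-\varphi_-(16)$. A loss with this coin leads to $2\tau_j^3+O(\eta)$, where $u_+=\varphi_+(2\tau_j^3)+O(\eta)$ by (A2). Its score is therefore

$$
\varphi_-(16)+\eta\Big[\zeta_j+16m^{(j)}\big(\beta+\gamma g\,\varphi_+(2\tau_j^3)\big)+\gamma g\,k^{(i)}\big(k^{(j)}-\varphi_-(16)\big)\Big]+O(\eta^2).
$$

Choose $\zeta_j$ so that the first two terms in the bracket sum to $-\gamma g(k^{(j)})^2/2$. This choice involves only reference data. Up to terms independent of $j$, the score becomes

$$
-\tfrac12\gamma g\eta\,\big(k^{(j)}-k^{(i)}\big)^2+O(\eta^2).
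$$

For small $\eta$, its unique maximum is at $j=i$.

Every plan, once started, is thus followed. Unfolding (2), the score at $4z$ of the first coin of plan $i$ is

$$
P_i(z)+\omega_iu_+(4\lambda_iz)+r_i\omega_iu_+(4\lambda_i'z).
$$

Give this coin the label $i$ and set $W(z)=u_+(4z)-\bar\ell(z)$. Equation (A5) gives (3), and (A1) bounds $W$. ∎

## Appendix B: From one equation to a circuit

We prove Lemma 4 in two steps.

### 1. Several unknown functions

Consider a system with unknowns $Y_0,\dots,Y_I$, in which each unknown is the maximum of finitely many *rules*:

$$
Y_i(z)=\max\big\{\ell(z)+\kappa Y_j(\lambda z)+\kappa Y_{j'}(\lambda'z)\big\}.\tag{B1}
$$

Each rule has its own $j,j'$, rational shifts within $3\delta$ of $1$, and a rational affine term with $|\ell(z)|\le3+|\xi|$. Put $\kappa=\gamma\omega^2/32$.

We claim that for small $\eta$, and then small $\delta$, there are a bandit and functions $Y_i$ with three properties:

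- They are bounded on $|\xi|\le20$ by a constant depending only on the size of the system.
- They satisfy (B1) on $|\xi|\le10$.
- The optimal coins at odds $4/\eta$ correspond exactly to the maximizing rules for $Y_0(1)$.

*Equalizing the weights.* Each rule will become one term of (3), whose two weights are $\omega_i$ and $r_i\omega_i$. Add an unknown $O$ with the single rule $\omega_iO(z)+r_i\omega_iO(z)$, which forces $O=0$. Give this rule and every original rule the weight $\omega_i=\omega$.

Route each reference to $Y_j(\lambda z)$ through a new relay unknown evaluated at $z$. The relay has one rule, with zero affine term, which refers to $Y_j(\lambda z)$ and $O(z)$. A reference in the first slot uses the second slot of its relay, and conversely. Choose the free weight of the relay so that the product of the two weights is exactly $\kappa$. This changes it from $\omega$ by a relative amount $O(\eta)$, as Lemma 3 permits. It now suffices to realize the enlarged system.

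*Separating the unknowns.* Put $z_i=1+100i\delta$ and define the affine function

$$
H_i(z)=\delta^2\big(\xi^2-(\xi-100i)^2\big).
$$

Take a rule of $Y_i$ with weights $w,w'$. In (3), give it the shifts $z_j\lambda/z_i$ and $z_{j'}\lambda'/z_i$, and the affine term $\hat\ell$ determined by

$$
\hat\ell(z_iz)=H_i(z_iz)+\delta^2\ell(z)-wH_j(z_j\lambda z)-w'H_{j'}(z_{j'}\lambda'z).
$$

The shifts are $1+O(\delta)$, and $\hat\ell(z)=O(\delta^2(1+|\xi|))$. Lemma 3 therefore applies for small $\delta$.

For a sufficiently large constant $C$, let $M_t$ be the supremum of $|W|$ on $|\xi|\le C(t+1)$. As long as $C\delta(t+1)\le\eta^2$, equation (3) gives

$$
M_t\le O(\delta^2(t+1))+\tfrac12M_{t+1}.
$$

Iterating, $M_0=O(\delta^2)+O(2^{-\eta^2/(C\delta)})$, which is $O(\delta^2)$ for small $\delta$. The functions

$$
Y_i(z)=\delta^{-2}\,(W-H_i)(z_iz)
$$

thus have the required bound.

Now let $|\xi(z)|\le10$, and write $\xi'=\xi(z_iz)$. At $z_iz$, a rule of $Y_i$ contributes to (3) exactly $H_i(z_iz)$ plus $\delta^2$ times its value. This is at least $\delta^2(\xi'^2-135)$.

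A rule of $Y_j$ with $j\ne i$ contributes at most $\delta^2(\xi'^2-D^2+D+4)$, where $D=|\xi'-100j|\ge89$. In both bounds we used that the weighted terms in $W-H$ are $O(\eta^6\delta^2)$. Rules of other unknowns therefore never attain the maximum, which proves the claim.

### 2. Subtraction and the boundary

For a suitable positive integer $Q$, the circuit $Q\Gamma$ can be written with the gates $\pm x\pm x'$ and $\max(\pm x,\pm x')$. Inserting gates $\max(x,x)$, we arrange it in $D\ge1$ layers, each reading only the preceding one. Put $\sigma=Q\kappa^D$. For small $\eta$, we have $\sigma\le1/8$ and $\sigma\Gamma$ is a contraction.

Represent each gate as the difference $P-N$ of two unknowns. Negation exchanges them. An affine input is represented by that affine function and an unknown equal to zero. For both kinds of gate set $N=\kappa N_1+\kappa N_2$, and use

$$
P=\kappa P_1+\kappa P_2\quad\text{for a sum},\qquad P=\max\{\kappa P_1+\kappa N_2,\ \kappa N_1+\kappa P_2\}\quad\text{for a maximum}.
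$$

Each layer performs its operations and multiplies by $\kappa$. Let $\widetilde X$ be the vector of differences in the last layer, and let the first layer read it at the points $\rho_jz$.

To both unknowns of every last-layer gate, add the rules $\xi-3$ and $-\xi-3$, with references to the zero unknown. The other rules have value $O(\kappa)$. The new rules are therefore inactive for $|\xi|\le2$ and dominant for $4\le|\xi|\le10$.

Replacing $P$ and $N$ by their maxima with a common number multiplies $P-N$ by a factor in $[0,1]$. Hence, coordinatewise on $|\xi|\le10$,

$$
\widetilde X(z)=\chi(z)\,\sigma\Gamma\big(A(z),\widetilde X(\rho_1z),\dots,\widetilde X(\rho_Jz)\big),\tag{B2}
$$

where $0\le\chi\le1$, with $\chi=1$ for $|\xi|\le2$ and $\chi=0$ for $|\xi|\ge4$.

Regard $\chi$ as fixed. Equation (B2) reads only values with $|\xi|\le8$, and it is a contraction. The given solution $X$ also satisfies it, because the right side of (4) vanishes wherever $\chi\ne1$. Thus $\widetilde X=X$ on the part of the group with $|\xi|\le10$.

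Finally, take $Y_0$ to be the unknown $P$ of one further maximum gate, applied to $\widetilde X_1(z)$ and $\widetilde X_2(z)$. At $z=1$ its two rules differ by $\kappa(X_1(1)-X_2(1))$. Label their coins 1 and 2. The number of rules depends only on $\Gamma$. ∎

## Appendix C: Collisions and survival of the waves

### 1. A Diophantine estimate

We use the following consequence of the theorem of Baker and Wüstholz [18]. For fixed positive rationals $\alpha_1,\alpha_2,\nu$, there is a constant $C$ with this property. Let $\pi$ be a product of their powers with integer exponents of size at most $B$, where $B\ge3$. Let $r\in[1/2,2]$ be a rational whose numerator and denominator are at most $H$, where $H\ge3$. If $\pi\ne r$, then

$$
|\pi-r|\ge\exp(-C\log B\,\log H).\tag{C1}
$$

Below, $C$ may increase from line to line, but it never depends on $\varepsilon$ or $e$.

No number $1\pm\delta2^{-j}$ with $j\ge0$ belongs to $G$, because its denominator contains the prime $1/\delta$.

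If distinct sites $v,v'$ are both alive at age $t$, then $0<|z_v/z_{v'}-1|\le\varepsilon2^{-t}$. The exponents of this ratio have size at most $|v-v'|+1$. By (C1),

$$
2^t/\varepsilon\le(|v-v'|+3)^C.\tag{C2}
$$

### 2. Proof of Lemma 5

Call a function on $G$ *clean* if it vanishes outside the window and, at each site $w$, is zero or $S_v(|w-v|)$ for some $v$ covering $w$. The allowed values at a site accumulate only at zero, so limits of clean functions are clean. The solution of (6) is the limit of iteration from zero. It thus suffices to show that one iteration preserves cleanness and selects the youngest wave.

*Outside the window.* The seed vanishes here. A nonzero input to $M$ at $z$ comes from a site $v$ alive at some age $t$, and its coordinates are at most $2\varepsilon\sigma^t$. We have $z=\pi z_v$, where $\pi$ is a product of $t$ elements of $\Lambda$. If $r=1\pm\delta$ is the nearer endpoint, (C1) gives

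$$
|\xi(z)|-1\ \ge\ |z-r|\ \ge\ (t+3)^{-C}-4\varepsilon2^{-t}.
$$

For small $\varepsilon$, this exceeds $2\varepsilon\sigma^t$ for every $t$. Since $M$ is bounded by the maximum of its inputs, the right side of (6) is zero.

*Inside the window.* Two incoming waves from the same site have the same age and coincide. Suppose that nonzero waves arrive from distinct sites $v,v'$, with ages $t\le t'$ and first coordinates $p,p'$. Put $B=2t'+3$. Since $|v-v'|\le2t'$, equation (C2) gives $2^t/\varepsilon\le B^C$. In particular, $B\to\infty$ uniformly as $\varepsilon\to0$.

Let $\pi=z_v/z_{v'}$, and let $r=1\pm\delta\varepsilon2^{1-t}$, with the sign of $\xi_v$ (either sign if $\xi_v=0$). Then $r\notin G$, its numerator and denominator are at most $B^C$, and $|z_v-\pi|\le2^{-t'}$. By (5) and (C1),

$$
p=\sigma^{t+1}\,\frac{2^{t-1}}{\delta}\,|z_v-r|\ \ge\ \sigma^{t+1}\big(\exp(-C\log^2B)-2^{-t'}\big).
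$$

On the other hand,

$$
p'\le\sigma^{t'+1}\le\sigma^{t+1}2^{t-t'}\le\sigma^{t+1}B^C2^{-t'}.
$$

Because $t'=(B-3)/2$, we obtain $p'\le p/2$ for small $\varepsilon$. This excludes $t=t'$ by symmetry, and it shows that $M$ discards the older wave exactly. ∎

### 3. Proof of Lemma 6

Put a site $v\ne0$ in *class* $j\ge0$ if it is alive at age $2^j-1$ but not at age $2^{j+1}-1$. Every $v\ne0$ that covers a site belongs to some class. A site of class $j$ covers only sites within distance $2^{j+1}$ of itself.

By (C2), for small $\varepsilon$, the sites of class $j$ are separated from each other and from the origin by at least

$$
D_j=\tfrac12\big(2^{2^j-1}/\varepsilon\big)^{1/C}.
$$

Let $R_j=10^{j+1}$, and take $\varepsilon$ so small that $\sum_j8R_j/D_j\le1$. Use the coordinates $t(v)=v_1+v_2$ and $n(v)=v_1-v_2$, in which $|v|$ is the maximum norm. For a path of given length, only finitely many classes can matter.

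We construct a function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, starting from $\psi=0$ and treating these classes in decreasing order. At stage $j$, select the sites of class $j$ with $|n(v)-\psi(t(v))|<R_j$. For each of them, add to $\psi$ a triangular bump of height $2R_j$ and half-width $D_j/4$, centered at $t(v)$.

Suppose that $\psi$ is 1-Lipschitz before this stage. The $t$-coordinates of the selected sites are then at least $D_j-2R_j>D_j/2$ from each other and from zero. The bumps are therefore disjoint and preserve $\psi(0)=0$. They raise the Lipschitz constant by at most $8R_j/D_j$, so it remains at most one throughout.

After stage $j$, every site of class $j$ satisfies $|n(v)-\psi(t(v))|\ge R_j$. This is immediate for the selected sites and for those whose $t$-coordinate lies under no bump. Any other site lies under the bump of a selected site, and so differs from it by at least $D_j$ in the coordinate $n$. Its vertical distance from the new graph is at least $D_j-D_j/4-3R_j\ge R_j$.

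Later stages move $\psi$ by at most $2\sum_{i<j}R_i\le2R_j/9$. For the final function, every treated site of class $j$ therefore satisfies

$$
|n(v)-\psi(t(v))|\ \ge\ \tfrac79R_j\ >\ 2^{j+2}+1.\tag{C3}
$$

Since $\psi$ is 1-Lipschitz, we can choose successively $n_0=0$ and $n_{t+1}=n_t\pm1$ with $|n_t-\psi(t)|\le1$. This defines a lattice path with steps $(1,0)$ and $(0,1)$. If one of its sites were within $2^{j+1}$ of a treated site $v$ of class $j$, the left side of (C3) would be at most $2^{j+2}+1$. Hence no site of the path is covered by any $v\ne0$. ∎

## References

[1] J. C. Gittins, Bandit processes and dynamic allocation indices, *J. R. Stat. Soc. B* **41**, 148 (1979).

[2] D. Russo and B. Van Roy, Learning to optimize via information-directed sampling, *Oper. Res.* **66**, 230 (2018).

[3] A. Hirling, G. Nicoletti and A. Celani, Information-directed sampling for bandits: a primer, arXiv:2512.20096.

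[4] D. Feldman, Contributions to the "two-armed bandit" problem, *Ann. Math. Statist.* **33**, 847 (1962).

[5] T. A. Kelley, A note on the Bernoulli two-armed bandit problem, *Ann. Statist.* **2**, 1056 (1974).

[6] R. Keener, Further contributions to the "two-armed bandit" problem, *Ann. Statist.* **13**, 418 (1985).

[7] O. Madani, S. Hanks and A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, *Artif. Intell.* **147**, 5 (2003).

[8] G. Rote, Probabilistic finite automaton emptiness is undecidable for a fixed automaton, arXiv:2412.05198.

[9] J. Piribauer and C. Baier, Positivity-hardness results on Markov decision processes, arXiv:2302.13675.

[10] A. Varonka and K. Watanabe, On piecewise affine reachability with Bellman operators, arXiv:2502.19923.

[11] M. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).

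[12] P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, *Theor. Comput. Sci.* **132**, 113 (1994).

[13] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. Syst. Sci.* **50**, 132 (1995).

[14] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi, On the complexity of value iteration, in *ICALP* (2019).

[15] J. S. Miller, Decidability and complexity results for timed automata and semi-linear hybrid automata, in *Hybrid Systems: Computation and Control* (2000).

[16] P. Gács, Reliable computation with cellular automata, *J. Comput. Syst. Sci.* **32**, 15 (1986).

[17] H. Rogers, *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, 1967).

[18] A. Baker and G. Wüstholz, Logarithmic forms and group varieties, *J. Reine Angew. Math.* **442**, 19 (1993).
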